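# How the Fitting Norm Limits Distance-Based Reconstruction of Oncogenetic Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Desper *et al.* (2000) reconstruct a tree model of tumor progression by estimating distances between $n$ genetic events from $k$ tumors and fitting a tree to them. Their analysis uses an $L_\infty$ fit, while their renal cancer tree comes from weighted least squares. We show that this choice changes the exponent in the sample complexity. Suppose that every two events co-occur with probability at least $\rho\le1/16$, that $n$ is large, and that $k\rho\ge C\log n$. For fixed $1\le q<\infty$, the worst-case expected variational error of an optimal $L_q$ fit has order exactly $\min\{1,n^{1+1/q}/\sqrt{k\rho}\}$. For fixed $\rho$, the Fitch–Margoliash criteria have the same rate as $L_2$. The lower bounds survive any re-estimation of the edge lengths. We also give a tree of depth two, with all edge probabilities $1/2$, on which least squares needs $\Omega(n)$ samples to find the splits that neighbor joining finds from $O(\log n)$. A similar separation holds for Cavender–Farris trees.

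**Key words:** oncogenetic trees, least squares, numerical taxonomy, sample complexity, lower bounds.

## 1. INTRODUCTION

A tumor is usually observed only once, so the dependencies among its genetic changes must be inferred from a cohort of tumors. Cohorts are expensive, and it matters how fast their size must grow as more changes are modeled.

Desper *et al.* (2000) placed the observed events at the leaves of a tree with hidden internal vertices. They converted co-occurrence frequencies into distances and passed these to a tree-fitting algorithm. For the pivot method of Agarwala *et al.* (1999), which approximates the best $L_\infty$ fit, they stated the error bound $O(n^2/\sqrt{kp_{\min}})$, where $p_{\min}$ is the smallest event probability. They regarded the dependence on $n$ as loose. For real data they recommended methods with no proven guarantee, and their renal cancer tree was built with the criterion of Fitch and Margoliash (1967).

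We determine how far that bound can be improved for the Fitch–Margoliash criteria and for every finite $L_q$ norm. When co-occurrence probabilities are bounded below by a small constant, the worst-case sample sizes for a fixed small variational error are as follows.

| Fitting criterion | Samples |
|---|---|
| $L_1$ | $\Theta(n^4)$ |
| $L_2$ and Fitch–Margoliash | $\Theta(n^3)$ |
| $L_q$, for fixed finite $q$ | $\Theta(n^{2+2/q})$ |
| Pivot method | $O(n^2\log n)$ |

The last row follows from the argument of Desper *et al.* with a union bound, and is given for comparison. The other rows are our main result. In particular, the $L_1$ fit attains the error $n^2/\sqrt{kp_{\min}}$, and least squares needs almost $n$ times as many tumors as the pivot method.

The cause is correlation among the distance errors. If an event happens to co-occur slightly too often with a hidden vertex, it appears too close to every leaf below that vertex. A criterion that sums over pairs counts this one accident many times. It will then separate two sibling leaves to explain the accident, because doing so spoils only one distance.

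The closest earlier work concerns *safety radii*, which measure tolerance to adversarial errors (Atteson, 1999). The radius tends to zero with $n$ for least-squares ultrametric fitting (Gascuel and McKenzie, 2004) and for minimum evolution with ordinary least-squares lengths (Pardi *et al.*, 2010). Those results already show that many small errors can outweigh an edge. They do not show that sampling produces such errors, nor do they bound the error in the learned distribution. Gascuel and Steel (2016) study independent Gaussian errors, under which least squares is maximum likelihood. Correlation among sampled distances is well known (Bulmer, 1991). To our knowledge, its effect on the sample complexity of these criteria had not been determined.

Other work treats the computation of good fits (Ailon and Charikar, 2011; Cohen-Addad *et al.*, 2021), or designs different algorithms for learning latent trees in variational distance (Farach and Kannan, 1996; Cryan *et al.*, 2001; Choo *et al.*, 2023). Our lower bounds concern the fitting criteria above, and not all possible algorithms.

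Section 2 gives the definitions. Section 3 states and proves the matching bounds. Section 4 treats Cavender–Farris trees and explains why our upper bounds use pair probabilities in place of $p_{\min}$. Section 5 discusses limitations.

## 2. TREE MODELS AND FITTING CRITERIA

### 2.1. The model

An *oncogenetic tree* $T$ has a root $r$, a set $L$ of $n\ge2$ leaves, and a probability $p(e)\in(0,1]$ on each edge. To draw a sample, retain each edge $e$ independently with probability $p(e)$. A vertex *occurs* if its whole path from $r$ is retained. We observe the set of leaves that occur, and write $p_T$ for its distribution. Suppressing non-root vertices with one child, we may assume that $T$ has at most $2n$ vertices.

For a set $S$ of vertices, $p_S$ is the probability that all of them occur. We abbreviate to $p_x$ and $p_{xy}$. Let $\mathcal T(n,\rho)$ be the class of trees with $p_{xy}\ge\rho$ for all leaves $x,y$. In such a tree, $p_S\ge\rho$ for every set $S$ of at most two vertices.

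### 2.2. Path metrics

Give edge $e$ the length $-\log p(e)$, and let $d$ be the resulting path metric on $X=L\cup\{r\}$. If $o$ is the least common ancestor of $x$ and $y$, then $p_{xy}p_o=p_xp_y$. Hence

$$d(x,y)=\log p_x+\log p_y-2\log p_{xy}.\tag{1}$$

We allow edges of length zero, so every path metric on $X$ comes from an oncogenetic tree.

A *clade* is the set of leaves below a vertex. Each edge induces a *split* of $X$ into two parts. The *length vector* $\ell$ assigns to each split the total length of the edges inducing it. It has at most $2n$ nonzero entries. Norms of distance matrices are taken over unordered pairs in $X$.

### 2.3. The fitting problem

Given estimated distances $\hat d$, define

$$\operatorname{cost}(D)=\sum_{\{x,y\}\subset X}w_{xy}\,|D(x,y)-\hat d(x,y)|^q .$$

The *$L_q$ criterion* has $w_{xy}=1$ and $1\le q<\infty$. The *Fitch–Margoliash (FM) criteria* have $q=2$ and $w_{xy}=\hat d(x,y)^{-\gamma}$, with $\gamma\in\{1,2\}$. For FM, a pair with $\hat d(x,y)=0$ is required to have $D(x,y)=0$ and contributes nothing.

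Fix $\kappa\ge1$. A path metric $D^*$ is a *fit* if the following hold.

* **(F1)** Its cost is at most $\kappa^q$ times the minimum over all path metrics.
* **(F2)** No path metric that differs from it only in the distances from one leaf has smaller cost.

Every optimal path metric is a fit. So is a constant-factor approximation that cannot be improved by removing and reinserting a leaf. The upper bounds use only (F1).

## 3. RECONSTRUCTING ONCOGENETIC TREES BY FITTING

### 3.1. The algorithm and its error

Let $N_S$ be the number of the $k$ samples in which all vertices of $S$ occur. We study the algorithm of Desper *et al.* in the following form.

1. Compute $\hat d$ from (1), replacing each $p_S$ by $N_S/k$.
2. Choose any fit $D^*$.
3. Return any oncogenetic tree $T^*$ with path metric $D^*$.

If a count in Step 1 is zero, the output is arbitrary.

Fix $\alpha\in(0,1)$. The positive constants $c,C$ may depend on $q,\kappa,\alpha$. **For the FM criteria they may also depend on $\rho$.**

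**Theorem 3.1.** *Use an $L_q$ or FM criterion.*

*(a) For every $T\in\mathcal T(n,\rho)$,*
$$\mathbb E\|p_T-p_{T^*}\|_1\le C\,\frac{n^{1+1/q}}{\sqrt{k\rho}} .$$

*(b) Suppose that $n\ge C$, $\rho\le1/16$ and $k\rho\ge C\log n$. There is a tree $T\in\mathcal T(n,\rho)$ with $p_{\min}=4\rho$ for which the following holds with probability at least $1-\alpha$. For every possible output $T^*$, and every oncogenetic tree $T'$ with the rooted topology of $T^*$,*
$$\|p_T-p_{T'}\|_1\ge c\min\Big\{1,\frac{n^{1+1/q}}{\sqrt{k\rho}}\Big\}.$$

The second theorem shows that order $n^{2/q}/(\rho f^2)$ samples are necessary and sufficient for an $L_q$ fit to miss at most a small multiple of $n$ of the splits of length at least $f$.

**Theorem 3.2.** *Let $0<f\le\log2$.*

*(a) For the $L_q$ criterion and $T\in\mathcal T(n,\rho)$, the expected number of splits of length at least $f$ in $T$ that are missing from $T^*$ is at most $Cn^2(f^2k\rho)^{-q/2}$.*

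*(b) Use an $L_q$ or FM criterion. Suppose that $n\ge C$, $\rho\le1/16$ and $C\log n\le k\rho\le n^{2/q}/f^2$. There is a tree $T\in\mathcal T(n,\rho)$ of depth two, with all edge lengths at least $f$, such that with probability at least $1-\alpha$ every possible output misses at least $cn$ of its splits.*

For $\rho=1/16$ and $f=\log2$, all edge probabilities of this last tree are $1/2$. Neighbor joining finds every split longer than $4\|\hat d-d\|_\infty$ (Mihaescu *et al.*, 2009). By (2) below, it therefore finds all splits of that tree from $O(\log n)$ samples, with probability tending to one.

### 3.2. Proof of the upper bounds

We first bound errors in edge lengths by errors in distances. We then pass from edge lengths to distributions, and finally bound the sampling error. The first lemma extends the $L_\infty$ estimates of Farach and Kannan (1996) and Desper *et al.* (2000) to all $q$, with no factor depending on $n$. Its use of a pivot follows Agarwala *et al.* (1999).

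**Lemma 3.1.** *If path metrics $D,D'$ on $X$ have length vectors $\ell,\ell'$, then $\|\ell-\ell'\|_q\le6\|D-D'\|_q$ for $1\le q\le\infty$.*

**Proof.** It suffices to treat finite $q$. By averaging, choose $o\in X$ with
$$\sum_x|D(o,x)-D'(o,x)|^q\le\frac2{|X|}\|D-D'\|_q^q .$$
Root both trees at $o$. The paths to $a$ and $b$ in the first tree diverge at depth
$$s(a,b)=\tfrac12\big(D(o,a)+D(o,b)-D(a,b)\big).$$
Define $s'$ likewise. Over ordered pairs in $X\times X$, each of the three terms in $2(s-s')$ has norm at most $2^{1/q}\|D-D'\|_q$. Thus $\|s-s'\|_q\le3\|D-D'\|_q$.

Identify a split with its side $Y$ not containing $o$, and put
$$I(Y)=\Big(\max_{a\in Y,\,b\notin Y}s(a,b),\ \min_{a,b\in Y}s(a,b)\Big].$$
This possibly empty interval consists of the depths of the points of the tree whose descendants in $X$ are exactly $Y$. Its length is $\ell(Y)$. Define $I'(Y)$ from $s'$.

Fix $h\ge0$. Shorten $I(Y)$ by $h$ at each end and remove $I'(Y)$. What remains has measure at least $(\ell(Y)-\ell'(Y)-2h)_+$. For each remaining $t$, there are $a\in Y$ and $b\in X$ with
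$$s'(a,b)<t\le s(a,b)-h\qquad\text{or}\qquad s(a,b)+h<t\le s'(a,b).$$
For a given pair $(a,b)$, these values of $t$ have measure $(|s(a,b)-s'(a,b)|-h)_+$. Moreover, $a$ and $t$ determine $Y=\{z:s(a,z)\ge t\}$. Summing over $Y$, and then exchanging the two trees, gives
$$\sum_Y\Big(\tfrac12|\ell(Y)-\ell'(Y)|-h\Big)_+\le\sum_{a,b}\big(|s(a,b)-s'(a,b)|-h\big)_+ .$$
For $q=1$, take $h=0$. For $q>1$, integrate against $q(q-1)h^{q-2}\,dh$. In both cases $\|\ell-\ell'\|_q\le2\|s-s'\|_q$. ∎

The next lemma is the coupling argument of Desper *et al.*, followed by Lemma 3.1.

**Lemma 3.2.** *If oncogenetic trees $T,T'$ have path metrics $D,D'$, then $\|p_T-p_{T'}\|_1\le48\,n^{1-1/q}\|D-D'\|_q$.*

**Proof.** Give each nonempty $Y\subseteq L$ an independent exponential variable of mean one. Delete the leaves of $Y$ whenever this variable is less than $\ell(Y)$. The surviving leaves have distribution $p_T$. Using the same variables for $T'$ shows that $\|p_T-p_{T'}\|_1\le2\|\ell-\ell'\|_1$. Since $\ell-\ell'$ has at most $4n$ nonzero entries, Hölder's inequality and Lemma 3.1 finish the proof. ∎

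Now let $T\in\mathcal T(n,\rho)$, and put
$$\varepsilon=(k\rho)^{-1/2},\qquad \lambda_S=\log\frac{N_S}{kp_S}.$$
For $0<\delta\le1/100$, let $G=G(\delta)$ be the event that $|\lambda_S|\le\delta$ for all sets $S$ of at most two vertices, hidden vertices included. On $G$ we have $\|\hat d-d\|_\infty\le4\delta$. Chernoff's inequality gives

$$\Pr(G^c)\le6n^2\exp\big(-\delta^2/(12\varepsilon^2)\big).\tag{2}$$

A binomial variable $N$ of mean $\mu\ge1$ satisfies $\mathbb E|N-\mu|^q\le C\mu^{q/2}$. Hence

$$\mathbb E\big[\,|\log(N/\mu)|^q\,\mathbf 1_{N\ge\mu/2}\big]\le C\mu^{-q/2}.\tag{3}$$

In particular,

$$\mathbb E\big[\|\hat d-d\|_q^q\,\mathbf 1_G\big]\le Cn^2\varepsilon^q.\tag{4}$$

The FM weights are unbounded, so for them we need a better comparison tree than $T$. On $G$, give each edge $(v,v')$ of $T$ the length $\log(N_v/N_{v'})$, and call the resulting path metric $\tilde d$. Put $\eta=\hat d-\tilde d$. If $o$ is the least common ancestor of $x$ and $y$, then

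$$\eta(x,y)=2(\lambda_x+\lambda_y-\lambda_{xy}-\lambda_o).\tag{5}$$

This vanishes on pairs containing $r$, and also whenever $\tilde d(x,y)=0$. Define
$$U_{xy}=\frac{|\eta(x,y)|}{\min\{1,\tilde d(x,y)\}},\qquad\text{with }0/0=0 .$$

**Lemma 3.3.** *For every pair, $\mathbb E[U_{xy}^2\mathbf 1_G]\le C\varepsilon^2$. If $U_{xy}\le1/2$, the FM weights satisfy $w_{xy}\eta(x,y)^2\le4U_{xy}^2$.*

**Proof.** Let $x,y$ be leaves, and put $R=N_{xy}N_o/(N_xN_y)$. On $G$ we have $|\eta(x,y)|=2|\log R|\le3|R-1|$.

Among the samples containing $o$, the leaves $x$ and $y$ occur independently. Given $N_o,N_x,N_y$, the count $N_{xy}$ is therefore hypergeometric. So $R$ has conditional mean one. Its conditional variance is zero if $N_o=1$, and otherwise is
$$\frac{(N_o-N_x)(N_o-N_y)}{N_xN_y(N_o-1)}\le\min\{1,\tilde d(x,y)\}^2\,\frac{2N_o}{N_xN_y}.$$
Here we used $1-N_x/N_o\le\min\{1,\log(N_o/N_x)\}$ and its analogue for $y$. When the three counts are compatible with $G$, the last fraction is at most $3/(kp_{xy})\le3\varepsilon^2$. This proves the first claim.

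The second holds because $U_{xy}\le1/2$ implies $\min\{1,\hat d(x,y)\}\ge\frac12\min\{1,\tilde d(x,y)\}$. ∎

**Proof of Theorems 3.1(a) and 3.2(a).** Take $\delta=1/100$. For the $L_q$ criterion, (F1) gives $\|D^*-d\|_q\le(1+\kappa)\|\hat d-d\|_q$. By (4),

$$\mathbb E\big[\|D^*-d\|_q^q\,\mathbf 1_G\big]\le Cn^2\varepsilon^q.\tag{6}$$

Theorem 3.1(a) is trivial unless $n\varepsilon\le1$, and in that case (2) gives $\Pr(G^c)\le C\varepsilon$. Lemma 3.2 and Jensen's inequality now bound the expected error by $Cn^{1-1/q}n^{2/q}\varepsilon$, as required.

For FM, let $G'$ be the part of $G$ on which all $U_{xy}\le1/2$. By Lemma 3.3, $\Pr(G\setminus G')\le Cn^2\varepsilon^2\le Cn\varepsilon$. On $G'$ we have $\operatorname{cost}(\tilde d)\le4\sum U_{xy}^2$. All weights are at least $1/C$, since $\hat d\le\log(1/\rho)+1$. Thus (F1) gives $\|D^*-\hat d\|_2^2\le C\sum U_{xy}^2$. Hence (6) holds with $G'$ in place of $G$, and the same argument applies.

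For Theorem 3.2(a), each missing split of length at least $f$ contributes at least $f^q$ to $\|\ell-\ell^*\|_q^q$, where $\ell^*$ is the length vector of $T^*$. Lemma 3.1 and (6) give the required bound on $G$. The claim is trivial unless $n\varepsilon^q\le1$, and then $G^c$ contributes at most $2n\Pr(G^c)\le Cn^2\varepsilon^q$. ∎

For comparison, integrating (2) gives $\mathbb E[\|\hat d-d\|_\infty\mathbf 1_G]\le C\varepsilon\sqrt{\log n}$. Lemma 3.2 with $q=\infty$ then bounds the error of the pivot method by $Cn\varepsilon\sqrt{\log n}$.

### 3.3. Proof of the lower bounds

Both lower bounds use the same family of trees. Let $m=\lfloor n/4\rfloor$ and $\rho\le1/16$. The root has children $u,v_1,\dots,v_m$.

* The edge $(r,u)$ has probability $8\rho$. The children of $u$ form a set $A$ of $n-2m$ leaves, each attached with probability $1/2$.
* Each edge $(r,v_i)$ has length $f\in(0,\log2]$. The children of $v_i$ are a leaf $x_i$ at distance $\log2$ and a leaf $y_i$ at distance $g\in\{0,\log2\}$.

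This tree belongs to $\mathcal T(n,\rho)$ and has $p_{\min}=4\rho$. Put $B=L\setminus A$, and call $\{x_i,y_i\}$ the $i$th *cherry*. We say that $T^*$ *loses* this cherry if its smallest clade containing $x_i$ and $y_i$ contains more than half of $A$ or more than half of $B$.

Throughout this subsection, set
$$\sigma=n^{1/q}\varepsilon,\qquad\delta=6\varepsilon\sqrt{\log n},$$
and assume that

$$f\le\sigma,\qquad100\,\delta\le\min\{1,f+g\}.\tag{7}$$

Then $\Pr(G^c)\le6/n$. By taking $n$ large, we may also assume that $8\delta\le\sigma$, and that $\varepsilon$ and $\varepsilon/\delta$ are smaller than any given constant.

**Proposition 3.1.** *Assume (7) and $n\ge C$. With probability at least $1-\alpha$, every possible output loses at least $cn$ cherries.*

The proof does not need to identify the fitted tree. We show that (F1) supplies a few accurately placed leaves, and that these can be used to reinsert $x_i$ and $y_i$ separately. By (F2), both leaves must then fit their estimated distances well. A suitable error pattern makes this impossible unless the cherry is lost. Finally, we show that sampling produces this pattern for a constant fraction of the cherries.

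**Lemma 3.4.** *Let $D,D'$ be path metrics on $X$, let $\Delta=D'-D$, and let $a,b\in X$. Attach a new leaf to the path from $a$ to $b$ in the tree of $D$. Suppose that its pendant edge and the two parts of that path all have length at least $|\Delta(a,b)|/2$. Let $t(z)$ be its distance to $z$. Then a leaf can be attached to the tree of $D'$ with distances $t'$ satisfying*
$$|t'(z)-t(z)|\le\max\{|\Delta(a,z)|,|\Delta(b,z)|\}\qquad(z\in X).$$

**Proof.** If the pendant edge has length $h$ and the two parts have lengths $h_a,h_b$, then
$$t(z)=\max\{D(a,z)+h-h_a,\ D(b,z)+h-h_b\}.$$
Add $\Delta(a,b)/2$ to each of $h,h_a,h_b$. The new lengths are nonnegative, and the last two sum to $D'(a,b)$, so they specify an attachment to the tree of $D'$. The differences $h-h_a$ and $h-h_b$ are unchanged. ∎

The next lemma is deterministic. In it, $\varepsilon$ may be any positive number for which (7) holds.

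**Lemma 3.5.** *For every $M$ there is a $K$ such that the following holds for large $n$. Suppose that $\|\hat d-d\|_\infty\le4\delta$. Let $\tilde d$ be a path metric on the topology of $T$ in which every vertex has depth within $\delta$ of its depth in $T$. Fix $i$ and $\theta\in[K\varepsilon,6\delta]$. Obtain $\eta^\circ$ from $\eta=\hat d-\tilde d$ by adding $\theta$ on each pair $\{x_i,a\}$ with $a\in A$. If*

$$\sum_{\text{all pairs}}w|\eta^\circ|^q\le Mn\sigma^q,\qquad\sum_{\text{pairs meeting }\{x_i,y_i\}}w|\eta^\circ|^q\le M\sigma^q,\tag{8}$$

*then every tree realizing a fit loses cherry $i$.*

**Proof.** In this proof $C$ may depend on $M$, but not on $K$. Write $x=x_i$ and $y=y_i$. For a function $\varphi$ on $X$, put
$$\|\varphi\|_{(z)}=\Big(\sum_{z'\ne z}w_{zz'}|\varphi(z')|^q\Big)^{1/q}.$$
By (7), $\hat d$ is within a factor of two of $d$. Inspection of $T$ then gives

$$w\ge1/C,\qquad w_{xz}\le C,\qquad w_{yz}\le Cw_{y_jz}\quad(z\ne y,y_j).\tag{9}$$

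*Choosing reference leaves.* Since $\theta\le\sigma$, (8) gives $\operatorname{cost}(\tilde d)\le Cn\sigma^q$. By (F1) and the triangle inequality, $\Delta=D^*-\tilde d$ satisfies
$$\sum w|\Delta|^q\le Cn\sigma^q=Cn^2\varepsilon^q .$$
Average over $a\in A$ and over distinct $y',y''\in\{y_j:j\ne i\}$. Both sets have order $n$ elements, so some choice satisfies
$$\|\Delta(z,\cdot)\|_{(z)}\le C\sigma\quad(z=a,y',y''),\qquad|\Delta(a,y')|,\ |\Delta(y',y'')|\le C\varepsilon\le\delta .$$

*Reinserting $x$.* In the tree of $\tilde d$, attach a new leaf at depth $\theta/2$ on the edge $(r,u)$, with pendant length $\tilde d(r,x)-\theta/2$. The attachment point lies on the path from $a$ to $y'$. By (7), the three lengths in Lemma 3.4 all exceed $\delta$. The new leaf has distances
$$t(z)=\tilde d(x,z)-\theta\mathbf 1_A(z)\quad(z\ne x,y),\qquad t(y)=\tilde d(x,y)+2\tilde d(r,v_i).$$
Here $\tilde d(r,v_i)\le f+\delta\le2\sigma$. Thus (8) and (9) give $\|t-\hat d(x,\cdot)\|_{(x)}\le C\sigma$.

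Transfer this leaf to the tree of $D^*$ by Lemma 3.4. By (9) and the choice of $a,y'$, its distances change by at most $C\sigma$ in the norm $\|\cdot\|_{(x)}$. The transferred leaf is an allowed replacement for $x$, so (F2) gives

$$\|D^*(x,\cdot)-\hat d(x,\cdot)\|_{(x)}\le C\sigma.\tag{10}$$

*Reinserting $y$.* Attach a new leaf at $r$ with pendant length $\tilde d(r,y)$, and use the path from $y'$ to $y''$. The three lengths again exceed $\delta$. The distance from the new leaf to $z\ne y$ is $\tilde d(y,z)$, except for an excess of at most $4\sigma$ at $z=x$. The same argument, now using the third inequality of (9), gives

$$\|D^*(y,\cdot)-\hat d(y,\cdot)\|_{(y)}\le C\sigma.\tag{11}$$

*Comparing the two leaves.* For $z\ne x,y$, define $e(z)$ by
$$D^*(x,z)-D^*(y,z)=\tilde d(r,x)-\tilde d(r,y)-\theta\mathbf 1_A(z)+e(z).$$
By (8)–(11), $\sum_z|e(z)|^q\le C\sigma^q$.

Suppose that the cherry is not lost. Then at least $m$ leaves of $A$ and at least $m$ leaves of $B$ lie outside the smallest clade containing $x$ and $y$. The left side above is constant on all these leaves. Hence $|e|\ge\theta/2$ throughout one of the two groups, and
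$$m(\theta/2)^q\le C\sigma^q=Cn\varepsilon^q .$$
So $\theta\le C\varepsilon$, which is a contradiction when $K>C$. ∎

We return to the sampled $\hat d$ and to the metric $\tilde d$ of Section 3.2. On $G$ they satisfy the two closeness assumptions of Lemma 3.5. The *column* of a vertex is the set of samples in which it occurs. Put
$$\theta_i=2(\lambda_{x_iu}-\lambda_{x_i}-\lambda_u),\qquad\theta_i'=2(\lambda_{y_iu}-\lambda_{y_i}-\lambda_u).$$
Let $\Omega_i$ be the event that both are finite, $\theta_i\ge K\varepsilon$, and $|\theta_i'|\le16\varepsilon$.

**Lemma 3.6.** *For every $K>0$ there is a $\pi>0$ such that, for large $n$, the following holds. Given any column of $u$ with $|\lambda_u|\le\delta$, the events $\Omega_i$ are independent and have a common probability of at least $\pi$.*

**Proof.** The cherries are independent, identically distributed, and independent of $u$, so only the probability needs proof.

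Divide the samples into group 1, in which $u$ occurs, and group 0, in which it does not. Both groups have at least $7\varepsilon^{-2}$ samples, group 1 has at most $9\varepsilon^{-2}$, and $\beta=N_u/k\le0.51$. Let $\phi_j(z)$ be the frequency of $z$ in group $j$, divided by $p_z$. Then
$$\theta_i=-2\log\Big(\beta+(1-\beta)\frac{\phi_0(x_i)}{\phi_1(x_i)}\Big),$$
and the same formula with $y_i$ gives $\theta_i'$.

Since $p_{v_i},p_{y_i}\ge1/4$, Chebyshev's inequality shows that, with probability at least $1/2$, the four numbers $\phi_j(v_i),\phi_j(y_i)$ lie in $[e^{-4\varepsilon},e^{4\varepsilon}]$. In that case $|\theta_i'|\le16\varepsilon$.

Condition on such columns for $v_i$ and $y_i$. The counts of $x_i$ in the two groups are independent binomial variables with success probability $1/2$. By symmetry, $\phi_0(x_i)\le\phi_0(v_i)$ with probability at least $1/2$. In group 1 the number of trials is between $\varepsilon^{-2}$ and $9\varepsilon^{-2}$. The event
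$$\phi_1(x_i)\ge e^{(2K+8)\varepsilon}\phi_1(v_i)$$
therefore asks for an excess of $O(K+1)$ standard deviations. By the central limit theorem, its probability is bounded below in terms of $K$.

When both events hold, $\phi_0(x_i)/\phi_1(x_i)\le e^{-2K\varepsilon}$. For small $\varepsilon$, this gives $\theta_i\ge K\varepsilon$. ∎

**Lemma 3.7.** *Let $\mathcal F_i$ be generated by the columns of $u,x_i,y_i$, and form $\eta^\circ$ with $\theta=\theta_i$. On $\Omega_i$, every pair $\{z,z'\}\ne\{x_i,y_i\}$ satisfies*
$$\mathbb E\big[w_{zz'}|\eta^\circ(z,z')|^q\,\mathbf 1_G\mid\mathcal F_i\big]\le C\varepsilon^q,$$
*where $C$ does not depend on $K$.*

**Proof.** Pairs containing $r$ contribute zero. For a pair of leaves, let $S$ be one of the four sets appearing in (5). None of these contains $v_i$. Form $\bar S$ by keeping $u,x_i,y_i$, replacing leaves of $A$ by $u$, and deleting all other vertices. We use the conventions $N_\emptyset=k$ and $\lambda_\emptyset=0$.

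Given $\mathcal F_i$, the count $N_S$ is binomial with $N_{\bar S}$ trials and mean $kp_Se^{\lambda_{\bar S}}$. If $|\lambda_{\bar S}|>\delta$, then $G$ fails. Otherwise (3) applies. In either case,
$$\mathbb E\big[|\lambda_S-\lambda_{\bar S}|^q\,\mathbf 1_G\mid\mathcal F_i\big]\le C\varepsilon^q .$$
Replacing each $S$ by $\bar S$ in (5) gives $-\theta_i$ on the pairs $\{x_i,a\}$, gives $-\theta_i'$ on the pairs $\{y_i,a\}$, and gives zero on all others. Since $|\theta_i'|\le16\varepsilon$, the claim follows wherever the weight is bounded.

The only remaining case is an FM criterion and a pair $\{y_j,y_l\}$. On $G$, assumption (7) and $|\eta|\le8\delta$ give $U_{y_jy_l}\le1/2$, so the term is at most $4U_{y_jy_l}^2$. Given $\mathcal F_i,N_{y_j},N_{y_l}$, at least one of the two columns is a uniform subset of its size, independent of the other. Thus $N_{y_jy_l}$ is still hypergeometric, and the calculation of Lemma 3.3 applies with $o=r$. ∎

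**Proof of Proposition 3.1.** Condition on a column of $u$ with $|\lambda_u|\le\delta$. Let $Z$ count the indices $i$ for which $\Omega_i$ holds, and let $\mu$ be its conditional mean. Let $Z'$ count those for which $\Omega_i$ and $G$ hold but (8) fails.

On $G$, the pair $\{x_i,y_i\}$ contributes at most $C(8\delta)^q\le C\sigma^q$ to (8). Lemma 3.7 and Markov's inequality therefore bound the conditional mean of $Z'$ by $C\mu/M$, with $C$ independent of $K$. Choose $M$ so that $Z'\le\mu/4$ with conditional probability at least $1-\alpha/2$. Then take $K$ from Lemma 3.5 and $\pi$ from Lemma 3.6.

We have $\mu\ge\pi m$. By Chebyshev's inequality, $Z\ge\mu/2$ with conditional probability at least $1-4/(\pi m)$. On $G$ we also have $\theta_i\le6\delta$. Consequently, with overall probability at least
$$1-\frac\alpha2-\frac4{\pi m}-\frac6n,$$
Lemma 3.5 applies to at least $\pi m/4$ cherries. ∎

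It remains to show that no choice of edge probabilities can compensate for the lost cherries. When $g=0$, the event $x_i$ never occurs without $y_i$. A wrong topology cannot reproduce this constraint for many cherries at once.

**Lemma 3.8.** *Let $g=0$. Suppose that an oncogenetic tree $T'$ loses $j$ or more cherries, where $j\ge4$ and $jf\le2$. Then $\|p_T-p_{T'}\|_1\ge cjf$, for an absolute constant $c$.*

**Proof.** Write $P=p_T$, $Q=p_{T'}$ and $\tau=\frac12\|P-Q\|_1$. We may assume $\tau\le1/8$. Each $x_i$ then occurs under $Q$ with probability at least $1/8$.

Let $J$ index $j$ lost cherries. For $i\in J$, let $Y_i$ be the smallest clade of $T'$ containing $x_i$ and $y_i$. Let $I$ consist of those $i\in J$ for which $Y_i$ contains some $y_l$ with $l\in J\setminus\{i\}$. The clades $Y_i$ with $i\in J\setminus I$ cannot be nested, so they are disjoint. Each contains more than half of $A$ or of $B$, so there are at most two of them. Thus $|I|\ge j/2$.

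For $i\in I$, let $E_i$ be the event that $y_i$ is absent and all other $y_l$ with $l\in J$ occur. These events are disjoint, and their union $E$ satisfies
$$P(E)=|I|(1-e^{-f})e^{-(j-1)f}\ge\frac{jf}{2e^2}.$$
Let $F_i$ be the part of $E_i$ in which $x_i$ occurs, and let $F=\bigcup_{i\in I}F_i$. Then $P(F)=0$.

In $T'$, condition on the occurrence of all $y_l$ with $l\in J\setminus\{i\}$. This forces some edges to be retained and leaves the others independent. It also forces the least common ancestor of $x_i$ and $y_i$ to occur. The paths from that ancestor to the two leaves share no edge, so $x_i$ and $y_i$ are conditionally independent. The conditioning does not lower the probability of $x_i$. Hence $Q(F_i)\ge Q(E_i)/8$, and
$$\tau\ge Q(F)\ge\frac{Q(E)}8\ge\frac{P(E)-\tau}8 .$$
Therefore $\tau\ge P(E)/9$. ∎

**Proof of Theorems 3.1(b) and 3.2(b).** For Theorem 3.1(b), take $g=0$ and $f=\min\{\sigma,1/2\}$. Condition (7) holds when $n\ge C$ and $k\rho\ge C\log n$. Apply Proposition 3.1, and then Lemma 3.8 with $j=\min\{\lceil cn\rceil,\lfloor2/f\rfloor\}$. The error is at least a constant times $\min\{1,n\sigma\}$, as claimed.

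For Theorem 3.2(b), take $g=\log2$. The two bounds on $k\rho$ give (7), and every lost cherry is a missing split. ∎

## 4. TWO FURTHER EXAMPLES

### 4.1. A Cavender–Farris tree

The loss of splits also occurs in the standard symmetric model of evolution. Take the topology of Section 3.3, give the root the sign $+1$, and let the sign flip independently on each edge with probability $1/4$. We count the root as a taxon. The distance $d$ is minus the logarithm of the expected product of two signs, so every edge has length $\log2$. Let $\hat d$ be its empirical version, with arbitrary output if an empirical mean is not positive.

**Corollary 4.1.** *Use an $L_q$ or FM criterion on this tree. If $n\ge C$ and $C\log n\le k\le n^{2/q}$, each cherry is lost with probability at least $c$.*

**Proof.** Use Lemma 3.5 with $\varepsilon=16/\sqrt k$, $\tilde d=d$, $f=g=\log2$ and $\rho=1/16$. Extend $\eta=\hat d-d$ to pairs containing $u$. By Hoeffding's inequality, the event $G=\{\|\eta\|_\infty\le\delta\}$ has probability $1-O(1/n)$.

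The six pairwise products of the signs at $r,u,x_i,y_i$ are distinct nonconstant characters of $\{\pm1\}^3$. The three random signs have full support, so the covariance matrix of these products is nonsingular. By the central limit theorem, the following event has probability at least some $\pi(K)>0$ for large $n$: the number $\theta=-\eta(x_i,u)$ lies in $[K\varepsilon,(K+1)\varepsilon]$, and the other five errors have absolute value at most $\varepsilon$.

Condition on the signs at these four vertices in all samples. Put $\bar z=u$ for $z\in A$, put $\bar z=z$ for $z\in\{x_i,y_i\}$, and put $\bar z=r$ otherwise. The empirical mean for $z,z'$ is an average of independent signs, with conditional expectation $\exp(-d(z,z')-\eta(\bar z,\bar z'))$. Hoeffding's inequality bounds the conditional mean of $|\eta(z,z')-\eta(\bar z,\bar z')|^q\mathbf 1_G$ by $C\varepsilon^q$.

The weights are bounded on $G$. Thus, for a large $M$ independent of $K$, the conditional probability that $G$ holds and (8) fails is at most $1/2$. With $K$ from Lemma 3.5, the cherry is lost with probability at least $\pi(K)/2-O(1/n)$. ∎

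Here too, neighbor joining finds every split from $O(\log n)$ samples.

### 4.2. A tree with two rare events

The smallest pair probability lies between $p_{\min}^2$ and $p_{\min}$. The proof of Lemma 3.1 in Desper *et al.* (2000) identifies $\hat d$ with the metric we call $\tilde d$, and this is how $p_{\min}$ enters their bound. The two metrics differ by (5), and the difference matters when a pair of events is rare.

**Proposition 4.1.** *Fix $1<q\le\infty$ and use an optimal $L_q$ fit. For all sufficiently small $p$, there is a tree with three leaves and $p_{\min}=p$ such that $\mathbb E\|p_T-p_{T^*}\|_1\ge c/(p\sqrt k)$ for all sufficiently large $k$, with $c$ independent of $p$.*

**Proof.** Join $r$ to a hidden vertex with probability $1/2$. Attach leaves $x,x',y$ to that vertex with probabilities $2p,2p,1/2$. Let $\zeta$ be the amount by which $\hat d(x,x')+\hat d(r,y)$ exceeds the larger of the sums for the other two pairings of $X$.

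As $k\to\infty$, the variable $\sqrt k\,\lambda_{xx'}$ is asymptotically normal with variance $1/(2p^2)-1$. The other variables $\sqrt k\,\lambda_S$ entering $\hat d$ have limiting variance $O(1/p)$. For small $p$, with probability bounded below, we therefore have $\zeta\ge1/(p\sqrt k)$ and $|\lambda_y|\le\zeta/8$.

By the four-point condition, a path metric must close a gap of at least $\zeta$ between the first sum and one of the others, which involves four distances. Changing each of the four distances in the two largest sums by $\zeta/4$ does so. It also preserves the triangle inequalities when $\hat d$ is close to $d$. Since $q>1$, every optimal solution must spread the change equally in this way. Hence $D^*(r,y)=\hat d(r,y)-\zeta/4$. The fitted probability of $y$ is then at least $p_ye^{\zeta/8}$, where $p_y=1/4$. ∎

Thus $\rho$ cannot be replaced by $p_{\min}$ in Theorem 3.1(a) when $q>1$. An $L_\infty$ approximation guarantee alone also cannot give the $p_{\min}^{-1/2}$ dependence stated by Desper *et al.*

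## 5. DISCUSSION AND FURTHER WORK

The same estimated distances can lead to very different sample requirements, depending on how a tree is fitted to them. Optimal least-squares and Fitch–Margoliash fits do have a variational guarantee. When pair probabilities are bounded below it is $O(n^{3/2}/\sqrt k)$, and this order cannot be improved. The hard examples have depth two and exactly satisfy the model.

Because the loss lies in the topology, re-optimizing edge lengths, as Desper *et al.* did by linear programming, cannot remove it. Our lower bounds do not cover later changes of topology, or heuristics whose output violates (F1) or (F2). They are also asymptotic, with small constants, and imply nothing about the correctness of the twelve-event renal cancer tree.

Two questions remain. Theorem 3.2 determines the sample size for recovering most long splits, but we do not know whether an extra logarithmic factor suffices to recover all of them. It would also be useful to know whether weights that discount large clades give a least-squares method with the rate of the pivot method.
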